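# Learning Rates of Ramp-Loss Support Vector Machines with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the hinge loss is a standard way to make a support vector machine (SVM) robust. For multiclass and structured prediction with a general feature map, the known guarantees for the resulting ramp-loss SVM deteriorate with the number of classes. The convex SVM avoids this dependence through algorithmic stability, which truncation destroys. We determine the rates that hold for every number of classes and every dimension. First, all local solutions of the ramp-loss SVM generalize, and its global solutions have excess ramp risk $O(Rn^{-1/4})$ over the ball of radius $R$. Second, this rate is tight, even if the regularization parameter is chosen by an oracle. Third, the minimax rate is $\Theta((R^2/n)^{1/3})$, and the same holds for all bounded Lipschitz quasi-convex losses. Truncation therefore raises the sample complexity from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and the usual training objective needs $\varepsilon^{-4}$ examples. The main new tool is a dimension-free bound on the Gaussian width of the set of all weighted SVM solutions.

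## 1 Introduction

In multiclass and structured prediction, the label set $\mathcal Y$ may consist of sequences, trees or matchings, so that even $\log|\mathcal Y|$ is large. The SVM for such problems [1, 2] uses a joint feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ and predicts a label that maximizes $\langle w,\phi(x,y)\rangle$. On an example $z=(x,y)$ it pays the hinge loss
$$
H(w,z):=\max\Big\{0,\ 1+\max_{y'\ne y}\langle w,\phi(x,y')-\phi(x,y)\rangle\Big\}. \tag{1}
$$
Since $H$ is unbounded, a few mislabeled examples can dominate training. A common remedy [3, 4] is the ramp loss $\ell:=\min\{H,2\}$, which still bounds the classification error from above. Training then becomes nonconvex, and algorithms can be expected to find only local solutions. This paper studies how well these solutions generalize when nothing is assumed about $|\mathcal Y|$ or $d$.

### 1.1 Literature review and motivation

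With two classes, the loss is a function of one inner product. Uniform convergence over a ball of radius $R$ then holds at rate $R/\sqrt n$, whether or not the loss is convex [5]. Later work on this case has concentrated on logarithmic factors [6, 7].

With many classes, the analysis changes. McAllester and Keshet [8] proved consistency for a structural ramp loss, with a finite-sample bound that involves $\log|\mathcal Y|$. Covering arguments give bounds of order $n^{-1/2}$ with logarithmic dependence on the number of labels [9, 10]. For general feature maps, uniform convergence cannot avoid this dependence. Daniely and Shalev-Shwartz [11] showed that some empirical risk minimizers need a sample size that grows with $\log|\mathcal Y|$, even on separable data. They removed the dependence with a Perceptron-based compression scheme. That result concerns a different learner and does not bound the excess ramp risk.

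The same obstruction is known in stochastic convex optimization [12, 13]. There, regularization resolves it. The regularized minimizer is stable, and its expected excess risk is $O(R/\sqrt n)$ in every dimension [12, 14]. This argument covers the loss (1). It does not cover the ramp loss, whose minimizers can jump when one example changes.

Each ramp loss is quasi-convex, but an average of ramp losses need not be. The results of Hazan, Levy and Shalev-Shwartz [15] assume local quasi-convexity of minibatch averages, so they do not apply either.

### 1.2 Main contributions

These results leave two questions open. The *generalization question* asks whether the ramp-loss SVM satisfies any guarantee that is uniform in $|\mathcal Y|$ and $d$. The *rate question* asks for the best such guarantee, both for this SVM and for an arbitrary learner. We answer both. Table 1 gives the rates.

**Table 1.** Worst-case excess risk over the ball of radius $R$, for $4\le R\le n^{1/4}$.

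| Loss | Learner | Rate | Reference |
|---|---|---|---|
| hinge | convex SVM | $O(R\,n^{-1/2})$ | [12, 14] |
| ramp | best possible | $\Theta\big((R^2/n)^{1/3}\big)$ | Theorems 5.1 and 5.4 |
| ramp | ramp-loss SVM, best parameter | $\Theta(R\,n^{-1/4})$ | Corollary 3.4 and Theorem 4.3 |

Our findings are as follows.

(i) Every local solution of the ramp-loss SVM solves a weighted convex SVM. We bound the Gaussian width of the set of all weighted solutions independently of $|\mathcal Y|$ and $d$ (Theorem 3.2). This gives one generalization bound for all local solutions, and indeed for every data-dependent reweighting (Theorem 3.3).

(ii) The resulting rate $Rn^{-1/4}$ cannot be improved. A single distribution forces it on all global solutions, for all values of the regularization parameter at once (Theorem 4.3).

(iii) No learner that returns a weight vector improves on the rate $(R^2/n)^{1/3}$ (Theorem 5.1). This rate is attainable for every bounded Lipschitz quasi-convex loss (Theorem 5.4).

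Section 2 defines the models. Section 3 treats local solutions, and Section 4 proves the matching lower bound. Section 5 determines the minimax rate, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ about the origin, $[n]:=\{1,\dots,n\}$ and $a_+:=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Suprema and selections are assumed measurable. We use the Hoeffding, Bernstein, bounded differences and Sudakov–Fernique inequalities in their standard forms [16, 17].

## 2 Two Classes of SVMs

We assume throughout that $\mathcal Y$ is finite and that $\|\phi(x,y)-\phi(x,y')\|\le1$. Then $H(\cdot,z)$ is convex and 1-Lipschitz. The sample $S=(z_1,\dots,z_n)$ is drawn independently from a distribution $P$.

### 2.1 Weighted hinge-loss SVM

Given weights $c\in\mathbb R^n_+$, let
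$$
w_c:=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac12\|w\|^2+\sum_{i=1}^n c_iH(w,z_i). \tag{$P_c$}
$$
The minimizer is unique. Its optimality condition is the representation
$$
w_c=-\sum_{i=1}^n c_ig_i\qquad\text{for some } g_i\in\partial H(w_c,z_i). \tag{2}
$$
These subgradients satisfy $\|g_i\|\le 1$. For $\rho>0$, define
$$
W_\rho(S):=\{w_c:\ c\in\mathbb R^n_+,\ \|c\|\le\rho\}.
$$
With two classes, each $g_i$ has a fixed direction, so $W_\rho(S)$ lies in a subspace of dimension $n$. In general, $g_i$ ranges over a polytope with up to $|\mathcal Y|$ vertices, and there is no such restriction.

### 2.2 SVM with the ramp loss

For $\lambda>0$, the ramp-loss SVM is
$$
\min_{w\in\mathbb R^d}\ F(w):=\frac12\|w\|^2+\lambda\sum_{i=1}^n\ell(w,z_i),\qquad \ell=\min\{H,2\}. \tag{$P_r$}
$$
The risk and the empirical risk are
$$
L(w):=\mathbb E\,\ell(w,z),\qquad L_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).
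$$
Let $w^*$ minimize $L$ over $\mathbb B_R$, and put $L_R^*:=L(w^*)$. The *excess risk* of $w$ is $L(w)-L_R^*$.

## 3 Generalization of Local Solutions

This section answers the generalization question. We first place all local solutions of $(P_r)$ in a set $W_\rho(S)$. We then show that this set is small.

### 3.1 Characterization of local solutions

For the binary 0/1-loss SVM, Zhang, Xiu and Qi [18, Lemma 3.2 and Corollary 3.5] identify local solutions with solutions of convex SVMs that give zero weight to the violated examples. We need the following version for the ramp loss.

**Lemma 3.1.** *Let $\hat w$ be a local solution of $(P_r)$, and let $I:=\{i:H(\hat w,z_i)<2\}$. Then $\hat w=w_c$, where $c_i=\lambda$ for $i\in I$ and $c_i=0$ otherwise. In particular, $\hat w\in W_{\lambda\sqrt n}(S)$.*

**Proof.** The convex function
$$
\frac12\|w\|^2+\lambda\sum_{i\in I}H(w,z_i)+2\lambda(n-|I|)
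$$
is at least $F$ everywhere and equals $F$ at $\hat w$. Hence $\hat w$ is a local minimizer of this function, and therefore its global minimizer. $\square$

### 3.2 Width of the set of weighted solutions

The next result shows that $W_\rho(S)$ obeys the width bound one would expect if the vectors $g_i$ in (2) were fixed.

**Theorem 3.2.** *Let $S$ be any sequence of $N$ examples, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. Then*
$$
\mathbb E\sup_{w\in W_\rho(S)}\langle G,w\rangle\le\rho\sqrt N .
$$

**Proof.** By separability and monotone convergence, it suffices to treat a finite nonempty set $W\subseteq W_\rho(S)$. For each $w\in W$, fix weights $c(w)$ and subgradients $g_i(w)$ as in (2). Define the open cones
$$
\mathcal C_w:=\{a\in\mathbb R^d:\ \langle a,w\rangle>\langle a,w'\rangle\ \text{ for all } w'\in W\setminus\{w\}\}.
$$
They are disjoint and cover $\mathbb R^d$ up to a null set. Let $w(G)$ be the point whose cone contains $G$, and put $X_i:=-\langle G,g_i(w(G))\rangle$.

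*Step 1: for each $i$ and $s>0$, the translates $\mathcal C_w+s\,g_i(w)$, $w\in W$, are disjoint.* Suppose that $a+s\,g_i(w)=a'+s\,g_i(w')$, where $a\in\mathcal C_w$, $a'\in\mathcal C_{w'}$ and $w\neq w'$. Then
$$
0=\langle a-a',w-w'\rangle+s\langle g_i(w)-g_i(w'),w-w'\rangle .
$$
The first term is positive by the definition of the cones. The second is nonnegative because subgradients of a convex function are monotone. This is a contradiction.

*Step 2: $\mathbb E(X_i)_+^2\le1$.* The Gaussian measures of the translates sum to at most one. A change of variables in each translate gives
$$
1\ge\sum_{w\in W}\mathbb E\Big[\mathbf 1\{G\in\mathcal C_w\}\,e^{-s\langle G,g_i(w)\rangle-s^2\|g_i(w)\|^2/2}\Big]\ge e^{-s^2/2}\,\mathbb E\,e^{sX_i}.
$$
For every real $x$ we have $x_+^2\le 4(es)^{-2}e^{sx}$. Taking $s=\sqrt2$ yields $\mathbb E(X_i)_+^2\le2/e\le 1$.

*Step 3: conclusion.* By (2) and the nonnegativity of the weights,
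$$
\max_{w\in W}\langle G,w\rangle=\sum_{i=1}^Nc_i(w(G))\,X_i\le\rho\Big(\sum_{i=1}^N(X_i)_+^2\Big)^{1/2}.
$$
Taking expectations and applying Jensen's inequality proves the theorem. $\square$

Step 1 is the injectivity argument for monotone maps that is familiar from optimal transport [19].

### 3.3 Comparing training and test losses

The set $W_\rho(S)$ depends on the sample, but it can only grow when examples are added. This permits symmetrization, as for other sample-dependent hypothesis sets [20].

**Theorem 3.3.** *Fix $\rho>0$ and $t>0$. With probability at least $1-2e^{-t}$,*
$$
\sup_{w\in W_\rho(S)}|L(w)-L_S(w)|\le4\rho+\sqrt{8t/n}.
$$

**Proof.** Let $\Phi:=\sup_{w\in W_\rho(S)}(L(w)-L_S(w))$. Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$, and let $W$ be the set $W_\rho$ formed from all $2n$ examples. Giving zero weight to $S'$ shows that $W_\rho(S)\subseteq W$. Moreover, $W$ is unchanged when $z_i$ and $z_i'$ are exchanged.

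Put $D_i(w):=\ell(w,z_i')-\ell(w,z_i)$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For every $s>0$, Jensen's inequality and exchangeability give
$$
\mathbb E\,e^{s\Phi}\le\mathbb E\,e^{sZ},\qquad Z:=\sup_{w\in W}\frac1n\sum_{i=1}^n\sigma_iD_i(w).
$$

Condition on $(S,S')$. Replacing the signs by standard Gaussian variables costs a factor of at most $\sqrt{\pi/2}$ in the expected supremum. We also have $\sum_i(D_i(w)-D_i(w'))^2\le4n\|w-w'\|^2$. The Sudakov–Fernique inequality and Theorem 3.2 with $N=2n$ therefore give
$$
\mathbb E_\sigma Z\le\sqrt{\frac\pi2}\cdot\frac{2\sqrt n}{n}\cdot\rho\sqrt{2n}=2\sqrt\pi\,\rho\le4\rho .
$$
Changing one sign changes $Z$ by at most $4/n$. The bounded differences inequality yields $\mathbb E_\sigma e^{sZ}\le\exp(4s\rho+2s^2/n)$.

By Markov's inequality, $\Phi\le4\rho+\sqrt{8t/n}$ with probability at least $1-e^{-t}$. The same argument applies to $L_S-L$. $\square$

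**Corollary 3.4.** *Fix $\lambda,R,t>0$. With probability at least $1-3e^{-t}$, the following statements hold.*

*(i) Every local solution $\hat w$ of $(P_r)$ satisfies*
$$
|L(\hat w)-L_S(\hat w)|\le4\lambda\sqrt n+\sqrt{8t/n}.
$$

*(ii) Every local solution with $F(\hat w)\le F(w^*)$, and hence every global solution, satisfies*
$$
L(\hat w)-L_R^*\le\frac{R^2}{2\lambda n}+4\lambda\sqrt n+\sqrt{18t/n}.
$$
*For $\lambda=Rn^{-3/4}/\sqrt8$, the right-hand side is at most $3Rn^{-1/4}+\sqrt{18t/n}$.*

**Proof.** Part (i) follows from Lemma 3.1 and Theorem 3.3. In part (ii), the assumption gives $L_S(\hat w)\le L_S(w^*)+R^2/(2\lambda n)$. By Hoeffding's inequality, $L_S(w^*)\le L_R^*+\sqrt{2t/n}$ with probability at least $1-e^{-t}$. Adding these bounds to (i) proves the claim. $\square$

**Remark 1.** Theorem 3.3 uses only that $H$ is convex and 1-Lipschitz, and that $\ell$ is 1-Lipschitz with values in $[0,2]$. The weights may depend on the data in any way.

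In particular, Corollary 3.4 extends to $\ell=\psi\circ H$ for every differentiable $\psi$ with values in $[0,2]$ and $0\le\psi'\le1$. At a local solution $\hat w$, the objective has the same directional derivatives as $(P_c)$ with $c_i=\lambda\psi'(H(\hat w,z_i))$, so again $\hat w=w_c$.

## 4 Limits of the Ramp-Loss SVM

For the convex SVM, stability gives a term of order $\lambda$ where Corollary 3.4 has $\lambda\sqrt n$. This section shows that the resulting slower rate is unavoidable. We first embed simple optimization problems into multiclass problems. We then construct a hard family, which is used again in Section 5.

### 4.1 Embedding into a multiclass problem

By (1), an example acts only through the finite set
$$
A(z):=\{\phi(x,y')-\phi(x,y):y'\ne y\}\subseteq\mathbb B_1.
$$
Conversely, every finite collection of finite nonempty subsets of $\mathbb B_1$ arises in this way. Take one instance per set, give its true label the zero feature vector, and assign the elements of the set to the other labels, with repetitions if needed. We therefore specify examples by their sets.

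Fix $R\ge4$. A *core problem* consists of a polytope $K\subseteq\mathbb B_{R/2}$ and a distribution $Q$ on finitely many functions of the form
$$
q(\xi)=\max_j\,(b_j+\langle a_j,\xi\rangle),\qquad |b_j|\le1,\quad\|a_j\|\le\tfrac12,\quad q\ge0\text{ on }K,
$$
where each maximum has finitely many terms. Its risk is $J(\xi):=\mathbb E_{q\sim Q}\min\{1,q(\xi)\}$.

Put $\bar\xi:=(R/2,\xi)$, so that $\|\bar\xi\|^2\le R^2/2$ on $K$. Let $\mathcal K:=\{\theta\bar\xi:\theta\ge0,\ \xi\in K\}$, and let $\mathcal K^\circ$ be the polar of this polyhedral cone. Fix a polytope $\Pi$ with $\mathbb B_{1/2}\subseteq\Pi\subseteq\mathbb B_1$. The *embedded problem* draws three kinds of examples.

- With probability $3/4$, it draws the *penalty example*, whose set consists of the vertices of $\mathcal K^\circ\cap\Pi$.
- With probability $1/5$, it draws the *anchor example*, whose set is $\{(-2/R,0)\}$.
- With probability $1/20$, it draws a *core example*, whose set is $\{(2b_j/R,a_j)\}_j$ for a function $q\sim Q$.

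All of these vectors lie in $\mathbb B_1$.

**Lemma 4.1.** *The embedded problem has the following properties.*

*(i) For $\xi\in K$, we have $L(\bar\xi)=\frac45+\frac1{20}J(\xi)$. If $\theta\bar\xi$ is the projection of $w$ onto $\mathcal K$, then*
$$
L(w)\ge L(\bar\xi)+\tfrac3{20}(1-\theta)_+ .
$$

*(ii) Suppose that the sample frequencies of the three kinds are within $1/100$ of their probabilities. Then, for every $\lambda>0$, every global solution of $(P_r)$ has the form $\theta\bar\xi$ with $\xi\in K$ and $0\le\theta\le1$. If $\lambda n>5R^2$, then $\theta=1$.*

**Proof.** The support function of $\mathcal K^\circ\cap\mathbb B_1$ is $\operatorname{dist}(\cdot,\mathcal K)$. Hence the support function of $\mathcal K^\circ\cap\Pi$ lies between $\frac12\operatorname{dist}(\cdot,\mathcal K)$ and $\operatorname{dist}(\cdot,\mathcal K)$. At the point $\theta\bar\xi$, the three kinds of examples thus have ramp losses
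$$
1,\qquad(1-\theta)_+,\qquad1+\min\{1,\theta q(\xi)\}. \tag{3}
$$
This gives the formula for $L(\bar\xi)$.

Let $\Lambda$ denote either $L$ or $L_S$, and let $\mu_1,\mu_2,\mu_3$ be the weights that it gives to the three kinds. Put $D:=\operatorname{dist}(w,\mathcal K)$. Projecting $w$ onto $\mathcal K$ lowers the penalty loss by at least $\min\{1,D/2\}$. It raises every other loss by at most $\min\{2,D\}=2\min\{1,D/2\}$. Since $\mu_1>2/3$, the projection strictly lowers $\Lambda$ whenever $D>0$.

Next, $\min\{1,\theta q\}\ge\min\{1,q\}-(1-\theta)_+$ for all $q\ge0$. Hence (3) gives
$$
\Lambda(\theta\bar\xi)\ge\Lambda(\bar\xi)+(\mu_2-\mu_3)(1-\theta)_+ . \tag{4}
$$
This proves (i).

For (ii), projection onto $\mathcal K$ does not increase the norm, so every global solution lies in $\mathcal K$. If $\theta>1$, then $\bar\xi$ has smaller norm than $\theta\bar\xi$ and, by (4), no larger loss. If $\theta<1$, then $\mu_2-\mu_3\ge1/10$ gives
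$$
F(\theta\bar\xi)-F(\bar\xi)\ge(1-\theta)\Big(\frac{\lambda n}{10}-\frac{R^2}2\Big).
$$
The right-hand side is positive when $\lambda n>5R^2$. $\square$

### 4.2 A family of core problems

Let $V\subseteq\{-1,1\}^k$ be a maximal set with $\langle v,v'\rangle\le k/2$ for all distinct $v,v'\in V$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-k/8}$ of the cube. Hence $|V|\ge e^{k/8}$. Put $U:=\operatorname{conv}(V\cup\{0\})$.

**Lemma 4.2.** *If $u\in U$ and $\|u\|_1\ge7k/8$, then $\max_{v\in V}\langle v,u\rangle\ge3k/4$.*

**Proof.** We have $\langle u,u\rangle\ge\|u\|_1^2/k\ge3k/4$. The number $\langle u,u\rangle$ is a convex combination of $0$ and the numbers $\langle v,u\rangle$ for $v\in V$. $\square$

Choose positive parameters with
$$
h\le1,\qquad r\le\tfrac12,\qquad p\le\tfrac14,\qquad 2r\le h\sqrt k\le R/4. \tag{5}
$$
Let $K$ consist of the points $\xi=(\tau R/4,\ hu)$ with $\tau\in[0,1]$ and $u\in U$. We write functions on $K$ in the coordinates $(\tau,u)$. The distribution $Q$ draws three types of functions.

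(a) With probability $1/2$, it draws $q_{j,\sigma}:=1-\sigma hu_j/2$, where $(j,\sigma)$ is uniform on $[k]\times\{-1,1\}$.

(b) With probability $p$, it draws $q_E:=r\max_{v\in E}\big(\langle v,u\rangle/k-\tfrac12\big)_+$, with $q_\emptyset:=0$. The law of the random set $E\subseteq V$ is specified later.

(c) With probability $1/2-p$, it draws $q_\circ:=r(1-\tau)$.

In the variable $\xi$, the nonzero slopes of these functions have norms $1/2$, $r/(h\sqrt k)$ and $4r/R$. By (5), this is a core problem. Only type (a) is affected by truncation, and $\min\{1,q_{j,\sigma}\}=1-\frac h2(\sigma u_j)_+$. Therefore
$$
J(\tau,u)=\frac12-\frac{h\|u\|_1}{8k}+p\,\mathbb E\,q_E(u)+\Big(\frac12-p\Big)r(1-\tau). \tag{6}
$$

The functions of type (b) are due to Feldman [13]. They create elements of $V$ with low training loss and high test loss, which a convex regularized learner avoids by staying near $u=0$. Type (a) supplies the new effect. After truncation it rewards a large $\|u\|_1$, and so drives the solution toward $V$.

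### 4.3 A lower bound for all parameter values

**Theorem 4.3.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $R\ge4$, there is a multiclass problem on which, with probability at least $0.9$,*
$$
L(\hat w)-L_R^*\ge c_0\min\{1,Rn^{-1/4}\}
$$
*holds simultaneously for every $\lambda>0$ and every global solution $\hat w$ of $(P_r)$.*

**Proof.** Since $L_R^*$ is nonincreasing in $R$, we may assume that $R\le n^{1/4}$. Put $\beta:=10^{-12}$ and
$$
k:=\lfloor\beta n\rfloor,\qquad p:=\beta,\qquad r:=\frac{Rn^{-1/4}}{2000},\qquad h:=\frac{2r}{\sqrt k},\qquad\lambda_0:=\frac{R^2}{64nr}.
$$
Let $E$ be a uniformly random subset of $V$. For large $n$, condition (5) holds and $h\le\beta r/2$. We compare with the point $(\tau,u)=(1,0)$. It has $J=1/2$, and its lift $\bar\xi$ lies in $\mathbb B_R$.

*Step 1: a good event.* Let $N_{j,\sigma}$ count the sampled examples that come from $q_{j,\sigma}$. Its mean is $n/(80k)$. We require three conditions.

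- The frequency condition of Lemma 4.1(ii) holds.
- Some $v^\circ\in V$ belongs to none of the sampled sets $E$.
- We have $\sum_{j,\sigma}|N_{j,\sigma}-n/(80k)|\le10^{-4}n$.

The first condition has probability tending to one. For the second, the number $\kappa$ of examples of type (b) is binomial with mean $\beta n/20$, so $\kappa\le k/10$ with probability tending to one. Given $\kappa$, the elements of $V$ avoid all sampled sets independently, each with probability $2^{-\kappa}$. Since $e^{k/8}2^{-k/10}\to\infty$, the second condition also has probability tending to one.

The sum in the third condition has expectation at most $2k\sqrt{n/(80k)}\le10^{-6}n$. That condition therefore fails with probability at most $0.01$. For $n\ge n_0$, all three conditions hold with probability at least $0.9$.

Work on this event. By Lemma 4.1(ii), a global solution has the form $\hat w=\theta\bar\xi$ with $0\le\theta\le1$. Let $(\tau,u)$ be the coordinates of $\xi$.

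*Step 2: if $\lambda\le\lambda_0$, the solution underfits.* Suppose first that $\theta\le1/2$. By Lemma 4.1(i) and (6), the excess risk is at least $3/40-h/160$.

Now suppose that $\theta>1/2$. Let $n_\circ\le n$ count the examples of type (c). By (3), the part of $F$ that depends on $\tau$ is
$$
\frac12\Big(\frac{\theta\tau R}4\Big)^2+\lambda n_\circ\theta r(1-\tau).
$$
Its minimizer over $[0,1]$ satisfies
$$
\tau\le\frac{16\lambda nr}{\theta R^2}\le\frac1{4\theta}\le\frac12 .
$$
By (6), $J(\tau,u)-\frac12\ge(r-h)/8\ge r/16$. The excess risk is then at least $r/320$.

*Step 3: if $\lambda>\lambda_0$, the solution overfits.* Here $\lambda n>R^2/(64r)>5R^2$, so $\theta=1$. Put $\Gamma(u):=\sum_{j,\sigma}N_{j,\sigma}(\sigma u_j)_+$. The part of $F/\lambda$ that depends on $u$ is
$$
\frac{h^2\|u\|^2}{2\lambda}-\frac h2\,\Gamma(u)+\sum_{\text{sampled }E}q_E(u).
$$
The last sum is nonnegative and vanishes at $v^\circ$. Comparing $u$ with $v^\circ$ gives
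$$
\Gamma(v^\circ)-\Gamma(u)\le\frac{hk}{\lambda_0}\le\frac{128\,r^2n^{3/2}}{R^2}\le10^{-4}n .
$$
The third condition of Step 1 gives $|\Gamma(u')-n\|u'\|_1/(80k)|\le10^{-4}n$ for every $u'\in U$. Since $\|v^\circ\|_1=k$, we obtain
$$
\|u\|_1/k\ge1-240\cdot10^{-4}\ge7/8.
$$
By Lemma 4.2, some $v\in V$ has $\langle v,u\rangle\ge3k/4$. A fresh set $E$ contains this $v$ with probability $1/2$, so $\mathbb E\,q_E(u)\ge r/8$. By (6),
$$
J(\tau,u)-\tfrac12\ge(\beta r-h)/8\ge\beta r/16.
$$

In every case the excess risk is at least $\beta r/320$, which proves the theorem. $\square$

**Remark 2.** The event in Theorem 4.3 does not depend on $\lambda$. The bound therefore holds when $\lambda$ is chosen by cross-validation, or even with full knowledge of $P$.

## 5 The Minimax Rate

This section completes the answer to the rate question. The best possible rate lies strictly between that of the convex SVM and that of the ramp-loss SVM.

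### 5.1 A lower bound for all learners

**Theorem 5.1.** *Let $R\ge4$ and $n\ge R^2$. There is a feature map with finitely many labels that has the following property. For every learner that returns a vector $\hat w$, possibly randomized and of any norm, there is a distribution $P$ under which*
$$
L(\hat w)-L_R^*\ge10^{-4}(R^2/n)^{1/3}
$$
*with probability at least $1/2$.*

**Proof.** Use the family of Section 4.2 with
$$
k:=\lceil(nR)^{2/3}\rceil,\qquad h:=p:=\frac R{4\sqrt k},\qquad r:=\frac12 .
$$
Then $k\ge R^2\ge16$, condition (5) holds, and $np\le k/4$.

For $v\in V$, let $P_v$ be the embedded problem in which $E$ is a uniformly random subset of $V\setminus\{v\}$. Under $P_v$ we always have $q_E(v)=0$. Hence $J(1,v)=\frac12-\frac h8$.

Project $\hat w$ onto $\mathcal K$, and let $(\tau,u)$ be the coordinates of the resulting $\xi\in K$. If the projection is zero, take $\xi=0$. Let $\hat v\in V$ maximize $\langle\cdot,u\rangle$, with ties broken in a fixed way. Suppose that the distribution is $P_v$ and that $\hat v\ne v$. There are two cases.

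- If $\|u\|_1<7k/8$, then (6) gives $J(\tau,u)-J(1,v)\ge h/64$.
- If $\|u\|_1\ge7k/8$, then $\langle\hat v,u\rangle\ge3k/4$ by Lemma 4.2. The set $E$ contains $\hat v$ with probability $1/2$, so $J(\tau,u)-J(1,v)\ge pr/8=h/16$.

By Lemma 4.1(i), the excess risk is at least $h/1280$ in both cases. Since $k\le2(nR)^{2/3}$, this is at least $10^{-4}(R^2/n)^{1/3}$.

It remains to show that $v$ cannot be identified. Let $P_0$ be the problem in which $E$ is a uniformly random subset of $V$, and let $\kappa$ count the examples of type (b). The likelihood ratio of $P_v^n$ to $P_0^n$ is at most $2^\kappa$. Therefore
$$
\frac1{|V|}\sum_{v\in V}\Pr\nolimits_v(\hat v=v)\le\frac{\mathbb E_0\,2^\kappa}{|V|}=\frac{(1+p/20)^n}{|V|}\le e^{k/80-k/8}<\frac12 .
$$
Thus some $v$ satisfies $\Pr_v(\hat v\ne v)\ge1/2$. $\square$

### 5.2 Covering the nearly optimal solutions

The matching upper bound needs only the following assumption, which half of the ramp loss satisfies. For the rest of this section, $\ell$ denotes any such loss, with $L$, $w^*$ and $L_R^*$ defined as before.

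**Assumption 1.** For every $z$, the function $\ell(\cdot,z):\mathbb R^d\to[0,1]$ is 1-Lipschitz and quasi-convex, that is, its sublevel sets are convex.

We use the standard fact behind normalized gradient descent [15]. For all $u$ and $z$, there is a vector $g(u,z)\in\mathbb B_1$ such that
$$
\ell(u,z)-\ell(v,z)\le\langle g(u,z),u-v\rangle\qquad\text{whenever }\ell(v,z)<\ell(u,z). \tag{7}
$$
To see this, consider the open convex set $O:=\{v:\ell(v,z)<\ell(u,z)\}$, which does not contain $u$. If $O$ is empty, take $g=0$. Otherwise, take a unit vector $g$ with $\langle g,a-u\rangle\le0$ for all $a\in O$. For $v\in O$, the open ball about $v$ of radius $\ell(u,z)-\ell(v,z)$ lies in $O$, and this gives (7).

Given examples $z_1,\dots,z_m$ and bits $b_1,\dots,b_m\in\{0,1\}$, define
$$
u_1:=0,\qquad u_{i+1}:=\operatorname{Proj}_{\mathbb B_R}\Big(u_i-\frac R{\sqrt m}\,b_i\,g(u_i,z_i)\Big).
$$
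Let $T_m$ be the set of all iterates $u_1,\dots,u_m$ over all choices of the bits. Then $|T_m|\le2^m$. Enumerating the runs of a learner in this way follows Ben-David, Pál and Shalev-Shwartz [21] and Hopkins, Kane, Lovett and Mahajan [22].

Put
$$
\Delta_+(u,v):=\mathbb E\,(\ell(u,z)-\ell(v,z))_+,\qquad\Delta(u,v):=\mathbb E\,|\ell(u,z)-\ell(v,z)|.
$$

**Lemma 5.2.** *Fix $v\in\mathbb B_R$ and $t>0$. With probability at least $1-e^{-t}$, some $u\in T_m$ satisfies*
$$
\Delta_+(u,v)\le 2R/\sqrt m+2t/m.
$$

**Proof.** Follow the run in which $b_i=1$ exactly when $\ell(u_i,z_i)>\ell(v,z_i)$. Put $Y_i:=(\ell(u_i,z_i)-\ell(v,z_i))_+$. By (7),
$$
\|u_{i+1}-v\|^2\le\|u_i-v\|^2-\frac{2R}{\sqrt m}Y_i+\frac{R^2}m .
$$
Summing over $i$ gives $\sum_{i=1}^mY_i\le R\sqrt m$.

Given $z_1,\dots,z_{i-1}$, the mean of $Y_i$ is $\Delta_+(u_i,v)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_i}$ is at most $e^{-\Delta_+(u_i,v)/2}$. Hence
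$$
\mathbb E\exp\sum_{i=1}^m\Big(\tfrac12\Delta_+(u_i,v)-Y_i\Big)\le1 .
$$
By Markov's inequality, $\sum_i\Delta_+(u_i,v)\le2R\sqrt m+2t$ with probability at least $1-e^{-t}$. The smallest term satisfies the claim. $\square$

This approximation is one-sided. It becomes two-sided when $v$ is nearly optimal, because $u$ then has little room to improve on $v$.

**Lemma 5.3.** *Let $R\ge1$ and $0<\eta\le1$. The set $\mathcal G_\eta:=\{v\in\mathbb B_R:L(v)\le L_R^*+\eta\}$ contains a $6\eta$-cover of itself, in the pseudometric $\Delta$, of size at most $\exp(13R^2/\eta^2)$.*

**Proof.** Let $\mathcal N\subseteq\mathcal G_\eta$ be a finite set whose pairwise distances exceed $6\eta$. Apply Lemma 5.2 with $t=1$ and $m=\lceil16R^2/\eta^2\rceil$. For each $v\in\mathcal N$, with probability greater than $1/2$, there is $u(v)\in T_m$ with $\Delta_+(u(v),v)\le\eta$. Hence some realization of $T_m$ provides such points for at least half of $\mathcal N$.

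For these points, $L(u(v))\ge L_R^*\ge L(v)-\eta$. Therefore
$$
\Delta(u(v),v)=2\Delta_+(u(v),v)+L(v)-L(u(v))\le3\eta .
$$
Distinct points $v$ thus have distinct points $u(v)$, and $|\mathcal N|\le2^{m+1}\le\exp(13R^2/\eta^2)$. A maximal such set $\mathcal N$ is the required cover. $\square$

### 5.3 A learner that matches the lower bound

Given $R\ge1$ and $t\ge1$, put
$$
\varepsilon:=(R^2/n)^{1/3}+\sqrt{t/n}.
$$
If $\varepsilon>1/4$, the learner returns $0$. Otherwise it sets $m:=\lceil\varepsilon n\rceil$, so that $m\le2\varepsilon n\le n/2$. It builds $T_m$ from the first $m$ examples. It then returns a point $\hat u\in T_m$ with the smallest average loss on the remaining examples, which we denote by $S_2$.

**Theorem 5.4.** *Under Assumption 1, with probability at least $1-2e^{-t}$,*
$$
L(\hat u)-L_R^*\lesssim(R^2/n)^{1/3}+\sqrt{t/n}.
$$

**Proof.** The claim is trivial if $\varepsilon>1/4$, so assume otherwise. Write $\mathcal E(u):=L(u)-L_R^*$ and $\nu(u):=L(u)-L_{S_2}(u)$. We will use the inequalities $R^2/n\le\varepsilon^3$ and $t/n\le\varepsilon^2$ repeatedly.

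*Step 1: a good candidate.* Apply Lemma 5.2 with $v=w^*$. With probability at least $1-e^{-t}$, some $u^\circ\in T_m$ has $\mathcal E(u^\circ)\le4\varepsilon$. Condition on the first $m$ examples, and assume that this holds.

*Step 2: a chain from each candidate to $w^*$.* Let $M$ be the largest integer with $2^{-M}\ge\varepsilon$. For $1\le j\le M$, let $\mathcal N_j$ be the cover of $\mathcal G_{2^{-j}}$ given by Lemma 5.3. Let $\mathcal N_0:=\{w^*\}$, which covers $\mathcal G_1=\mathbb B_R$ because $\Delta\le1$.

For $j\ge1$, link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ at distance at most $12\cdot2^{-j}$.

For $u\in T_m$, take the largest $j\le M$ with $\mathcal E(u)\le2^{-j}$. Then $2^{-j}\le2\max\{\mathcal E(u),\varepsilon\}$. Link $u$ to a point of $\mathcal N_j$ at distance at most $12\max\{\mathcal E(u),\varepsilon\}$. None of these links depends on $S_2$.

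*Step 3: deviations along the links.* The variable $\ell(u,z)-\ell(v,z)$ lies in $[-1,1]$ and has second moment at most $\Delta(u,v)$. For a fixed pair, Bernstein's inequality gives
$$
|\nu(u)-\nu(v)|\lesssim\sqrt{\frac{\Delta(u,v)\,x}n}+\frac xn \tag{8}
$$
with probability at least $1-2e^{-x}$.

Use $x=13R^24^j+j+t+1$ for the links leaving $\mathcal N_j$, and $x=m+t+2$ for the links leaving $T_m$. The total failure probability is at most
$$
2e^{-t-1}\sum_{j\ge1}e^{-j}+2e^{-t-2}\le e^{-t}.
$$
Assume that (8) holds on all links. Along any chain, the links between covers contribute at most a constant times
$$
\sum_{j=1}^M\Big(\sqrt{\frac{R^22^j}n}+\sqrt{\frac{2^{-j}t}n}+\frac{R^24^j}n+\frac tn\Big)
\lesssim\sqrt{\frac{R^2}{\varepsilon n}}+\sqrt{\frac tn}+\frac{R^2}{\varepsilon^2n}+M\varepsilon^2\lesssim\varepsilon .
$$
For the link leaving $u\in T_m$, we have $x\le5\varepsilon n$. Consequently,
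$$
|\nu(u)-\nu(w^*)|\lesssim\varepsilon+\sqrt{\varepsilon\,\mathcal E(u)}\qquad\text{for all }u\in T_m. \tag{9}
$$

*Step 4: conclusion.* Since $L_{S_2}(\hat u)\le L_{S_2}(u^\circ)$, inequality (9) gives
$$
\mathcal E(\hat u)\le\mathcal E(u^\circ)+\nu(\hat u)-\nu(u^\circ)\lesssim\varepsilon+\sqrt{\varepsilon\,\mathcal E(\hat u)}.
$$
It follows that $\mathcal E(\hat u)\lesssim\varepsilon$. $\square$

**Remark 3.** A plain union bound over $T_m$ would give $R/\sqrt m+\sqrt{m/n}$, which is at best of order $(R^2/n)^{1/4}$. The improvement comes from Lemma 5.3.

**Remark 4.** Theorems 5.1 and 5.4 also determine the dimension-free sample complexity of stochastic optimization under Assumption 1. For $R\ge4$, small target error $\varepsilon$ and any fixed failure probability below $1/2$, it is $\Theta(R^2/\varepsilon^3)$. For convex losses, $O(R^2/\varepsilon^2)$ examples suffice [12].

## 6 Conclusions

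All local solutions of the ramp-loss SVM satisfy a generalization bound that is independent of the dimension and the number of classes. The reason is that they solve weighted convex problems, and the set of all such solutions has small Gaussian width. The worst-case excess risk of the tuned SVM is $\Theta(Rn^{-1/4})$, whereas the minimax rate is $\Theta((R^2/n)^{1/3})$.

Our lower bounds concern the ramp risk of a weight vector and use exponentially large label sets. They make no claim about classification error. The optimal learner takes exponential time, so its guarantee is statistical only. It remains to determine how both rates pass from $n^{-1/2}$ to their limiting values as the number of classes grows.
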